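\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf 1}
\newcommand{\Hard}{\mathsf{Hard}}
\newcommand{\dn}[1]{\|#1\|_\diamond}
\newcommand{\Lhat}{\widehat{\mathcal L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Depth Extrapolation for Looped Transformers\\Trained on Finitely Many Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A looped transformer can be run for more iterations than it was trained with. For all-pairs graph connectivity, Yang, Huang, Wang and Mirzasoleiman certified a range of harder graphs that are solved in this way. They assume exact population gradients, an exchangeable and spectrally regular training law, and exactly permutation-symmetric initial weights. We ask: \textit{is this range the true one, and does it survive training on a finite data set?} We show that their hardness cutoff is optimal up to an additive constant over almost the whole range of hardness. We also prove a non-asymptotic depth gain, with the best possible leading constant, without spectral regularity. We then analyze gradient descent on all weight entries, on a finite sample, from any initialization in a ball around the identity. For identifiable training laws with small residual, polynomially many samples attain the optimal cutoff up to a constant. Far fewer samples, without exchangeability, cost only logarithmically many loops. In particular, $O(\log\log N)$ training loops on polylogarithmically many graphs give a block that computes connectivity exactly on every $N$-vertex graph.
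\end{abstract}

\section{Introduction}

Sharing one block across all layers turns the depth of a transformer into a quantity that can be chosen at inference time \citep{dehghani2019,giannou2023,geiping2025}. One can then train with few loops on easy inputs and spend more loops on hard ones \citep{schwarzschild2021}. But every extra loop also reapplies whatever error training has left in the block, and accuracy often collapses when the loop runs too long \citep{bansal2022}. In practice part of this error comes from sampling and part from initialization. \textit{How much extrapolation remains once both are taken into account?}

Graph connectivity is the setting in which depth extrapolation is best understood. \citet{yang2026} study a looped linear attention block trained with $K$ loops. Their main result (Theorem~2 there) concerns training graphs of hardness at most $h$. It states that, asymptotically, the trained block solves every graph of hardness below $K+\Theta(h3^{K-h})$ at one common test depth. The training family must satisfy a spectral regularity condition. In addition, the population gradient and the initial weights must be exactly invariant under relabeling of the vertices, which reduces the $2N^2$ weights to one scalar. The authors leave open both finite-sample training and the tightness of their window of test depths.

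The symmetry cannot be relaxed by a routine perturbation argument. An error $\varepsilon$ in the weights can grow to $3^T\varepsilon$ after $T$ loops. The usual estimation error $n^{-1/2}$ from $n$ samples would therefore certify only about $\frac12\log_3n$ loops, and reaching the population guarantee would take a number of samples doubly exponential in $K-h$. We show that the error is in fact proportional to the training residual, which is the same small quantity that sets the population window. We keep the architecture, loss and readout of \citet{yang2026}, and prove the following.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We analyze training without symmetry. Gradient descent on the empirical loss, started anywhere in a ball around the identity, reaches the set of population optima up to an error proportional to the residual (Theorem~\ref{thm:train}). The result needs a small residual and an identifiability condition. We verify identifiability for a broad class of laws, and for unions of paths we do so with constants independent of $N$ (Proposition~\ref{prop:ident}).

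\item We determine the extrapolation limit. Without spectral regularity, the gain in depth is at least $(\frac23-o(1))\,h3^{K-h}$ as $h$ and $K-h$ grow, and $\frac23$ cannot be improved. Conversely, some graph whose hardness exceeds the cutoff by at most a constant is solved at no test depth (Theorem~\ref{thm:sharp}).

\item We show that finite-sample training attains this limit (Theorem~\ref{thm:main}). A sample of size polynomial in $N$ and $3^K$ recovers the path exponent of \citet{yang2026} (Example~\ref{ex:paths}). A sample of polylogarithmic size suffices to solve all $N$-vertex graphs, even from an initialization that is wrong at every depth (Example~\ref{ex:all}).
\end{itemize}

\section{Related Work}

\paragraph{Extra loops and overthinking.}
The closest work is \citet{yang2026}. The model, the hardness measure, the symmetric optimum and its sufficient window are all due to them. \citet{xiao2026} find a statistical cause of overthinking in looped in-context regression. \citet{viakhirev2026} give a margin condition under which further iterations cannot change the decoded answer, and test it on trained models. These two works do not give an extrapolation depth in terms of the number of training examples.

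\paragraph{Learning graph algorithms.}
Transformers of logarithmic depth can express connectivity \citep{sanford2024,merrill2025}, and \citet{ye2026} show that the training distribution decides whether matrix powering is learned. \citet{ma2026} analyze the learning of graph search, and \citet{wu2026} that of the power method; both reduce training to a few scalars. \citet{nerem2025} prove that graph neural networks minimizing a regularized loss on a small designed training set extrapolate on shortest paths. We follow the optimization trajectory itself, on a random sample and outside any low-dimensional invariant subspace.

\paragraph{Techniques.}
Our convergence proof combines a gradient inequality \citep{polyak1963} with a path-length argument of the kind used by \citet{oymak2019}. Splitting a Hessian according to representations of the symmetric group appears in \citet{arjevani2020}. The converse uses a standard lower bound on return probabilities; see \citet[Lemma~3.1]{goel2006}.

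\section{Problem Setting}

\paragraph{Graphs, inputs and targets.}
Let $G$ be a simple undirected graph on $[N]$ with Laplacian $L_G$, maximum degree $d_{\max}$, and $c_G$ components, the largest of size $s_{\max}$. The input is
\[
P_G=I-\frac{L_G}{2\max\{1,d_{\max}\}},
\]
a symmetric stochastic matrix with spectrum in $[0,1]$. The target $\Pi_G$ is the orthogonal projector onto the vectors that are constant on components. Put $\rho=\|P_G-\Pi_G\|_{\rm op}$. We use the bound \citep[Appendix~C.8]{yang2026}
\begin{equation}\label{eq:gap}
1-\rho\ge s_{\max}^{-3}.
\end{equation}

\paragraph{Model and training.}
The weights are $\theta=(W,V)$ with $W,V\in\mathbb R^{N\times N}$. The hidden states are
\[
H_0=P_G,\qquad H_{t+1}=\mathcal N\bigl(H_tWH_t^\top H_tV\bigr),\qquad \mathcal N(Z)=\diag(Z\one)^{-1}Z .
\]
Fix a training depth $K\ge1$ and write $m=3^K$ and $e_t=(3^t-1)/2$. Given independent graphs $G_1,\dots,G_n$ from a law $\mathcal D$, we run gradient descent on every entry of $W$ and $V$:
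\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\eta\nabla\Lhat(\theta_k),\qquad
\Lhat(\theta)=\frac1{2n}\sum_{i=1}^n\|H_K(G_i;\theta)-\Pi_{G_i}\|_F^2 .
\end{equation}
The sample is not augmented by relabelings. We call $\mathcal D$ \emph{exchangeable} if it is invariant under relabeling.

\paragraph{Readout and hardness.}
Fix $\tau\in(0,1)$. The block \emph{solves $G$ at depth $T$} if
$(H_T)_{ij}>\tau\sqrt{(H_T)_{ii}(H_T)_{jj}}$
holds exactly for the connected pairs $(i,j)$. Depths are nonnegative integers. The hardness of $G$ is
\[
\Hard(G)=\log_3\frac{\log[s_{\max}(1+\tau)/(1-\tau)]}{\log(1/\rho)},
\]
with value $-\infty$ when $\rho=0$. By \eqref{eq:gap}, it is at most $(3+o(1))\log_3N$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\tau$ in Section~\ref{sec:extra} and Appendix~\ref{app:extra}, and are absolute elsewhere.

\section{Training Dynamics}

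\paragraph{The symmetric optimum.}
Let $E=\one\one^\top/N$ and $F=I-E$. With expectations over $G\sim\mathcal D$, set
\[
\kappa=\mathbb E(c_G-1),\qquad \delta_G=\|P_G^m-\Pi_G\|_F^2,\qquad \delta=\mathbb E\delta_G,\qquad \omega=\mathbb E\delta_G^2/\delta^2 .
\]
We assume $\kappa,\delta>0$ throughout and call $\delta$ the \emph{residual}. We use two facts from \citet[Propositions~4 and~5]{yang2026}. First, let $W=z_1F+z_2E$ and $V=z_3F+z_4E$ have positive coefficients, and let $\gamma=z_1z_3/(z_2z_4)$. Then
\begin{equation}\label{eq:forward}
H_t=E+\gamma^{e_t}\bigl(P_G^{3^t}-E\bigr).
\end{equation}
Second, if $\mathcal D$ is exchangeable, the full population gradient vanishes at every such pair whose ratio is
\[
\gamma_*=(1+\delta/\kappa)^{-1/e_K}.
\]
These pairs all compute the same function, which we call the \emph{population optimum}. It is the limit of symmetric population training. We parametrize the pairs near the identity by
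\[
p(z)=\Bigl(z_1F+z_2E,\ z_3F+\frac{z_1z_3}{\gamma_*z_2}E\Bigr),\qquad
\mathcal M=\{p(z):z\in\mathbb R^3,\ \|z-\one\|_\infty\le\tfrac1{100}\}.
\]

\paragraph{Leaving the symmetric subspace.}
Row normalization is sensitive to row and column sums, so we measure perturbations in the Hilbert norm
\[
\dn{X}^2=\|X\|_F^2+\|X\one\|_2^2+\|X^\top\one\|_2^2,\qquad \dn{(A,B)}^2=\dn A^2+\dn B^2 .
\]
The subspace
\[
\mathcal T=\{(A,B):\langle A,E\rangle=\langle A,F\rangle=\langle B,F\rangle=0\}
\]
has codimension three and is transverse to $\mathcal M$. Let $J_G$ be the derivative of $\theta\mapsto H_K(G;\theta)$ at $(I,I)$.

\begin{definition}[Identifiability]
For $\lambda\in(0,1]$, the law $\mathcal D$ is $\lambda$-identifiable if $\mathbb E\|J_G\xi\|_F^2\ge\lambda\dn\xi^2$ for all $\xi\in\mathcal T$.
\end{definition}

\begin{theorem}[Finite-sample training recovers the symmetric optimum]\label{thm:train}
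There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal D$ be $\lambda$-identifiable with $\kappa\ge1$, let $\zeta\in(0,1)$, and put $\nu=c_0\lambda^2/m^4$. Suppose
\[
\delta\le\zeta\nu^2,\qquad n\ge\frac{C_0m^2}{\lambda}\log\frac N\zeta,\qquad 0<\eta\le\frac{c_0}{Nm^2}.
\]
Take $\chi=1$; if $\mathcal D$ is exchangeable, one may instead take $\chi=\min\{1,\sqrt{\omega/n}\}$. Define
\[
\varepsilon=\frac{C_0m^2}{\lambda\zeta}\,\chi\,\delta .
\]
With probability at least $1-\zeta$, for every $\theta_0$ with $\dn{\theta_0-(I,I)}\le\nu$, the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:range}
\min_{p\in\mathcal M}\dn{\theta_k-p}\le\varepsilon
\qquad\text{whenever}\qquad 8\log(1/\varepsilon)\le\lambda\eta k\le\varepsilon^{-1/2}.
\end{equation}
This range of $k$ is nonempty.
\end{theorem}

Identifiability holds under mild conditions. Let $\mathcal P_{N,s}$ be the law of a uniformly relabeled graph made of $\lfloor N/s\rfloor$ disjoint $s$-vertex paths, with the remaining vertices isolated.

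\begin{proposition}[Identifiable training laws]\label{prop:ident}
There are absolute constants $C$ and $s_0$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\mathcal D$ is exchangeable and $\pi_0=\Pr(c_G\ge3,\ \rho\ge3/5)>0$, then $\mathcal D$ is $\pi_0(Nm)^{-C}$-identifiable.
\item If $s\ge s_0$, $N\ge3s$ and $K\ge2$, then $\mathcal P_{N,s}$ is $(sm)^{-C}$-identifiable.
\end{enumerate}
\end{proposition}

For paths, the radius $\nu$ is thus independent of $N$, and the required sample size grows only like $\log N$. Any law that dominates $\pi_0$ times a $\lambda$-identifiable law is $\pi_0\lambda$-identifiable, which gives examples that are not exchangeable.

\paragraph{Why sampling noise is so small.}
On $\mathcal M$, the prediction error is mostly $P_G^m-\Pi_G$. It has size $\sqrt{\delta_G}$ and lives on the decaying modes of $P_G$. The derivative of the output on these modes has decayed by the same factor. Each single-graph gradient is therefore of order $\delta_G$, up to powers of $m$, before any averaging takes place (Appendix~\ref{app:grad}). Identifiability makes the loss strongly convex across $\mathcal M$, so gradient descent removes the asymmetry of the initialization down to this level (Appendix~\ref{app:gd}).

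\section{Extrapolation}\label{sec:extra}

All results of this section are stated in terms of the \emph{cutoff}
\[
T_\star=\log_3\frac1{\log(1/\gamma_*)}=\log_3\frac{e_K}{\log(1+\delta/\kappa)} .
\]
In this notation, \citet[Lemma~2]{yang2026} give a depth $T\ge T_\star-C$ at which the population optimum solves all graphs with $\Hard(G)<T$. We first extend this guarantee to weights that are not symmetric. We then bound $T_\star$ and show that it is the true limit. Finally we turn to blocks trained on a sample.

\subsection{Extra loops with imperfect weights}

\begin{proposition}[Robust test-depth window]\label{prop:window}
Suppose $\gamma_*\ge0.99$ and $\theta$ is within $\diamond$-distance $\varepsilon$ of $\mathcal M$. Then $\theta$ solves every graph $G$ on $[N]$ at every depth $T$ with
\[
\Hard(G)<T\le\min\Bigl\{T_\star,\ \log_3\frac1{N\varepsilon}\Bigr\}-C .
\]
\end{proposition}

\emph{Proof idea.} Cubing multiplies an error by three, and row normalization adds a further term. That term depends only on the column sums of the error, which obey their own, slower recursion. The total growth is therefore $O(3^T)$, the same rate at which the bias $1-\gamma_*$ grows (Appendices~\ref{app:stab} and~\ref{app:window}).

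\subsection{The limit of shallow-to-deep generalization}

\begin{theorem}[Sharp cutoff without spectral regularity]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose every training graph has hardness at most $h$, where $h\ge1$ and $3^{K-h}\ge\frac12$. Then
\[
T_\star\ge K+\tfrac13\bigl(2\cdot3^{K-h}-1\bigr)(h-\log_3h)-\log_3(3+3/\kappa).
\]
\item Suppose $N\ge C$ and $\log N\le3^{T_\star}\le N^{2.9}$. Then there is a graph $G$ on $[N]$ with $\Hard(G)\le T_\star+C$ that the population optimum solves at no depth.
\end{enumerate}
\end{theorem}

When $K\ge h$ and $\kappa$ is bounded below, part~(a) gives the gain $\Omega(h3^{K-h})$ for every training law. Without regularity, the earlier guarantee was $\Theta(3^{K-h})$, and it required $\log(N/\kappa)=o(3^{K-h})$ \citep[Theorem~3]{yang2026}. Both the leading constant $\frac23$ and the threshold $\frac12$ are optimal (Remark~\ref{rem:tight}).

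Part~(b) holds even if the depth is chosen after seeing the test graph. It does not follow from the sufficient window being empty, because the bias that creates false connections also raises the scores of true ones. Some upper restriction on $T_\star$ is needed, since every graph is solved once $3^{T_\star}\ge CN^3\log N$.

\subsection{How many training graphs?}

Our main theorem carries the cutoff over to gradient descent on a sample.

\begin{theorem}[Depth extrapolation from finitely many graphs]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:train}, the following holds with probability at least $1-\zeta$. For every $\theta_0$ with $\dn{\theta_0-(I,I)}\le\nu$ and every $k$ in the range \eqref{eq:range}, the block $\theta_k$ solves every graph $G$ on $[N]$ at every depth $T$ with
\[
\Hard(G)<T\le T_\star-\log_3\Bigl(1+\frac{\chi N\kappa m^3}{\lambda\zeta}\Bigr)-C .
\]
In particular, if $\mathcal D$ is exchangeable, $n\ge\omega\bigl(N\kappa m^3/(\lambda\zeta)\bigr)^2$, and $\chi=\sqrt{\omega/n}$, then the upper endpoint is $T_\star-O(1)$.
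\end{theorem}

The depth $T_\star$ can be exponential in $K$, while the sample size is polynomial in $3^K$, $N$, $\omega$, $1/\lambda$ and $1/\zeta$.

\begin{example}[Long paths from a finite sample of short ones]\label{ex:paths}
Train on $\mathcal P_{N,s}$, which has $\omega=1$, and let $h$ be its hardness. Let $s\to\infty$ with $K-h\to\Delta$. Then $m=s^{2+o(1)}$, $\rho^{2m}=s^{-2\cdot3^\Delta+o(1)}$ and $\delta\le N\rho^{2m}$. By Proposition~\ref{prop:ident}(b), there is an absolute constant $C_1$ such that Theorem~\ref{thm:main} applies with $\zeta=1/s$ whenever
\[
3s\le N\le s^{2\cdot3^\Delta-C_1}.
\]
\citet[Appendix~C.7]{yang2026} show that $\delta/\kappa\le(2+o(1))\rho^{2m}$ and that an $L$-vertex path has hardness $(2+o(1))\log_3L$. Hence $T_\star\ge(2+2\cdot3^\Delta-o(1))\log_3s$. With $n=N^{O(1)}$ samples, one test depth therefore solves all unions of paths with at most $s^q$ vertices each, for any fixed $q<1+3^\Delta$. This is the exponent known for symmetric population training. Once $3^\Delta\ge C_1+1$, the admissible values of $N$ accommodate all these lengths.
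\end{example}

\begin{example}[All graphs from polylogarithmically many]\label{ex:all}
Train on $\mathcal P_{N,s_0}$ with $N$ large, and let $K$ be the least integer with $\rho^{2m}\le N^{-6}$. Then
\[
K=\log_3\log N+O(1),\qquad N^{-18}\le\delta\le N^{-5},\qquad \lambda,\nu\ge(\log N)^{-C}.
\]
Take $\zeta=N^{-1/2}$ and $\chi=1$. Theorem~\ref{thm:main} needs $(\log N)^{O(1)}$ training graphs and $N(\log N)^{O(1)}$ gradient steps. Since $3^{T_\star}\ge\kappa/\delta$, its upper endpoint is at least $(3.5-o(1))\log_3N$. The trained block therefore solves \textbf{every} graph on $[N]$ at depth $\lceil3.2\log_3N\rceil$.

The initial block need not have this property. The weights $W_0=I-\frac\nu2(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^\top$, $V_0=I$ are admissible. Apply them to the graph in which vertices $1,2$ are isolated and the others form a path. The normalized score of the pair $(1,2)$ is $(1-x)/(1+x)$ with $x=(1-\nu)^{e_T}$, which exceeds $\tau$ once $3^T\ge C/\nu$. The two ends of the path have score zero while $3^T<N-3$. So the untrained block fails on this graph at every depth.
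\end{example}

\section{Conclusion \& Limitations}

The hardness up to which the population optimum solves all graphs is $T_\star$, up to an additive constant, throughout the range of Theorem~\ref{thm:sharp}(b). Neither exact symmetry nor infinite data is needed to reach this cutoff, because sampling noise in the gradient shrinks together with the training residual.

Theorems~\ref{thm:train} and~\ref{thm:main} are local. They require an initialization near the identity and a residual below $\zeta\nu^2$, whereas the symmetric population analysis allows any positive symmetric start and any residual. They also cover a long but finite range of training times, and we have not optimized the polynomial exponents. The converse is proved for the population optimum only. Generic random initialization and softmax attention remain open.

\appendix

\section{The Block Near the Symmetric Optimum: Supporting Results}

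We drop the subscript $G$ when one graph is fixed. Derivatives are measured as operators from $\dn\cdot$ to $\|\cdot\|_F$, and $\|\cdot\|_*$ is the dual of $\dn\cdot$. In order to use Cauchy estimates we allow complex weights; $\top$ is always the plain transpose.

\subsection{Stability of the loop}\label{app:stab}

The definition of the norm gives
\begin{equation}\label{eq:alg}
\begin{gathered}
\|X\|_F\le\dn X=\dn{X^\top}\le\sqrt{2N+1}\,\|X\|_F,\\
\dn{XY}\le\dn X\dn Y,\qquad \dn{\diag(X\one)}\le\sqrt3\,\dn X .
\end{gathered}
\end{equation}
Also, if $Q=Q^\top$ has $\one$ as an eigenvector, then $\dn{QX}$ and $\dn{XQ}$ are at most $\|Q\|_{\rm op}\dn X$. Let $Q_t$ denote the matrix \eqref{eq:forward} with $\gamma=\gamma_*$. It is symmetric, fixes $\one$, and has spectrum in $[0,1]$.

\begin{lemma}[Errors grow at rate three]\label{lem:stab}
Let $\gamma_*\ge0.99$ and $z\in\mathbb C^3$ with $\|z-\one\|_\infty\le\frac1{100}$. For every graph, every $T$, and every $\xi$ with $\dn\xi\le c3^{-T}$, the first $T$ loops with weights $p(z)+\xi$ are well defined, and
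\[
\|H_T(p(z)+\xi)-Q_T\|_F\le C3^T\dn\xi .
\]
\end{lemma}

\begin{proof}
Multiplying $W$ or $V$ by a nonzero scalar does not change the block. At the cost of a factor at most two in $\dn\xi$, we may replace $p(z)$ by $\bar W=\alpha F+E$, $\bar V=\beta F+E$. Here $\alpha\beta=\gamma:=\gamma_*$ and $|\alpha-1|,|\beta-1|\le0.05$. Write $\xi=(A,B)$, $Q=Q_t$ and $H_t=Q+\Delta$. Then $\Delta\one=0$ and $Q\bar WQ^2\bar V=Q_{t+1}$. Put $u=\Delta^\top\one$, so that $\one^\top u=0$.

\paragraph{1. The nonlinear remainder.}
Before normalization the next state is $Q_{t+1}+X$. Here $X$ is a sum of $31$ products, each containing one of $\Delta,\Delta^\top,A,B$. Normalization gives
\[
\sum_{j\ge0}\bigl(-\diag(X\one)\bigr)^j(Q_{t+1}+X).
\]
By \eqref{eq:alg} and the sentence after it, $H_{t+1}-Q_{t+1}$ is holomorphic in $(\Delta,\xi)$ and has $\diamond$-norm at most $C$ on a $\diamond$-ball of radius $c$. It vanishes at the origin. On half of that ball it therefore differs from its linear part by at most $C(\dn\Delta+\dn\xi)^2$.

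\paragraph{2. The linear part.}
Let $Y=QAQ^2\bar V+Q\bar WQ^2B$. Using $\Delta E=0$ and $E\Delta=\one u^\top/N$, the linear part is $\mathcal A_t\Delta+\mathcal B_t\xi$, where
\begin{equation}\label{eq:lin}
\begin{aligned}
\mathcal A_t\Delta={}&\gamma\bigl(\Delta Q^2+Q\Delta^\top Q+Q^2\Delta\bigr)
+\frac{\alpha-\gamma}NQu\one^\top+\frac{\beta-\gamma}N\one u^\top-\alpha\diag(Qu)Q_{t+1},\\
\mathcal B_t\xi={}&Y-\diag(Y\one)Q_{t+1}.
\end{aligned}
\end{equation}
Thus $\dn{\mathcal B_t\xi}\le C\dn\xi$ and $\|\mathcal A_t\Delta\|_F\le3\|\Delta\|_F+1.17\|u\|_2$. Since $Q_{t+1}=\gamma Q^3$ on $\one^\perp$, the column sums are
\begin{equation}\label{eq:col}
(\mathcal A_t\Delta)^\top\one=(\beta I+\gamma Q^2-\alpha\gamma Q^4)u .
\end{equation}
This vector has norm at most $(1.05+0.25+0.05)\|u\|_2$. As $1.17+1.35<3$, the operator $\mathcal A_t$ has norm at most $3$ for the norm $\|\Delta\|_F+\|\Delta^\top\one\|_2$. On matrices with zero row sums, this norm is within a factor $\sqrt2$ of $\dn\cdot$.

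\paragraph{3. Iteration.}
Let $x_t$ be the size of $H_t-Q_t$ in this norm. For an absolute constant $C'$, we have $x_0=0$ and $x_{t+1}\le3x_t+C'\dn\xi+C'x_t^2$ while $x_t$ is small. Suppose $t<T$ and $x_j\le C'3^j\dn\xi$ for all $j\le t$. Summing the recursion gives
\[
3^{-t-1}x_{t+1}\le\tfrac12C'\dn\xi+\tfrac12C'^3\,3^t\dn\xi^2\le C'\dn\xi ,
\]
provided $3^T\dn\xi$ is small enough. This closes the induction.
\end{proof}

The output is holomorphic in $(z,\xi)$ on this domain. Cauchy estimates with $T=K$ give, for $\|z-\one\|_\infty\le\frac1{200}$ and $\dn\xi\le c/m$,
\begin{equation}\label{eq:deriv}
\begin{gathered}
\|DH_K(p(z)+\xi)\|\le Cm,\qquad \|D^2H_K(p(z)+\xi)\|\le Cm^2,\\
\|DH_K(p(z))-DH_K(p(\one))\|\le Cm\|z-\one\|_\infty .
\end{gathered}
\end{equation}

\subsection{The empirical gradient at the population optimum}\label{app:grad}

Put $q_*=\kappa/(\kappa+\delta)$. At every point of $\mathcal M$ the prediction error is
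\[
R_G=Q_K-\Pi_G=q_*(P_G^m-\Pi_G)-(1-q_*)(\Pi_G-E).
\]
The two terms are orthogonal and $\|\Pi_G-E\|_F^2=c_G-1$. Hence $\mathbb E\|R_G\|_F^2=\kappa\delta/(\kappa+\delta)\le\delta$.

\begin{lemma}[The gradient is of the order of the residual]\label{lem:grad}
Let $\gamma_*\ge0.99$ and $\kappa\ge1$. Let $g$ be the supremum of $\|D\Lhat(p(z))\|_*$ over real $z$ with $\|z-\one\|_\infty\le\frac1{200}$. Then $\mathbb Eg\le Cm^2\chi\delta$, with $\chi$ as in Theorem~\ref{thm:train}.
\end{lemma}

\begin{proof}
Fix a graph and a complex $z$ as in Lemma~\ref{lem:stab}, and let $\Delta_t=DH_t(p(z))\xi$. After the rescaling in that proof, $\Delta_{t+1}=\mathcal A_t\Delta_t+\mathcal B_t\xi$, so $\dn{\Delta_t}\le C3^t\dn\xi$.

Let $\Pi^\perp=I-\Pi$ and $\rho_t=\rho^{3^t}$. The projector $\Pi^\perp$ annihilates $\one$, commutes with $Q_t,\bar W,\bar V$, and satisfies $\|Q_t\Pi^\perp\|_{\rm op}\le\rho_t$. Multiplying \eqref{eq:lin} by $\Pi^\perp$ on both sides shows that $X_t=\Pi^\perp\Delta_t\Pi^\perp$ obeys
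\[
\|X_{t+1}\|_F\le3\rho_t^2\|X_t\|_F+C3^t\rho_t^3\dn\xi .
\]
Since $\rho_t^3=\rho_{t+1}$, induction gives $\|X_K\|_F\le CKm\rho^m\dn\xi\le Cm^2\sqrt{\delta_G}\,\dn\xi$. The matrix $P^m-\Pi$ pairs only with $X_K$. So the functional $g_G(z):\xi\mapsto\tr(R_G\Delta_K)$ satisfies
\[
\|g_G(z)\|_*\le Cm^2\Bigl(\delta_G+\frac\delta\kappa\sqrt{c_G-1}\Bigr).
\]
Consequently $\mathbb E\|g_G(z)\|_*\le Cm^2\delta$ and $\mathbb E\|g_G(z)\|_*^2\le Cm^4\omega\delta^2$.

The average $\hat g(z)=n^{-1}\sum_ig_{G_i}(z)$ is holomorphic in $z$ and equals $D\Lhat(p(z))$ for real $z$. If $\mathcal D$ is exchangeable, then $\mathbb Eg_G(z)=0$ for real $z$, and hence for all $z$ by the identity theorem. In that case $\mathbb E\|\hat g(z)\|_*^2\le Cm^4\omega\delta^2/n$, because $\|\cdot\|_*$ is a Hilbert norm. For either choice of $\chi$ we get $\mathbb E\|\hat g(z)\|_*\le Cm^2\chi\delta$. By Cauchy's formula, $g$ is at most $8$ times the mean of $\|\hat g\|_*$ over the torus $|z_j-1|=\frac1{100}$. Taking expectations finishes the proof.
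\end{proof}

\subsection{Identifiability}\label{app:ident}

At the identity, \eqref{eq:lin} holds with $\alpha=\beta=\gamma=1$ and $Q=P^{3^t}$. Thus $J_G(A,B)=\Delta_K$, where $\Delta_0=0$, $u_t=\Delta_t^\top\one$ and
\begin{equation}\label{eq:linI}
\begin{aligned}
\Delta_{t+1}={}&\Delta_tQ^2+Q\Delta_t^\top Q+Q^2\Delta_t+QAQ^2+Q^3B\\
&-\diag(Qu_t+QA\one+Q^3B\one)Q^3 .
\end{aligned}
\end{equation}
We will reduce \eqref{eq:linI} to the following recursion. For $q\in[0,1]$, $q_t=q^{3^t}$, and inputs $a_1,a_2,b_1,b_2$ in a Euclidean space, let $v_0=w_0=0$ and
\begin{equation}\label{eq:scalar}
\begin{aligned}
v_{t+1}&=(1+q_t^2)v_t+q_tw_t+q_ta_1+q_t^3b_1,\\
w_{t+1}&=(1+q_t^2)w_t+q_tv_t+q_t^2a_2+b_2 .
\end{aligned}
\end{equation}
We write $v_K(q),w_K(q)$ to show the dependence on $q$. At $q=1$,
\begin{equation}\label{eq:qone}
v_K+w_K=e_K(a_1+b_1+a_2+b_2),\qquad v_K-w_K=K(a_1+b_1-a_2-b_2).
\end{equation}

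\begin{lemma}[Inverting the recursion]\label{lem:two}
Let $0<q<1$. Suppose that (i) $(a_2,b_2)=(a_1,b_1)$, or (ii) $(a_2,b_2)=-(a_1,b_1)$, or (iii) $(b_1,b_2)=-(a_1,a_2)$. Then each input has norm at most $Cm\,q^{-1}(1-q)^{-2}(\|v_K\|+\|w_K\|)$.
\end{lemma}

\begin{proof}
The sequences $v_t\pm w_t$ satisfy first-order recursions with positive multipliers $1\pm q_t+q_t^2$. With $x=q_t$, their forcing terms are obtained from the two free inputs by the matrices
\[
\text{(i)}\ \begin{pmatrix}x+x^2&1+x^3\\x-x^2&-(1-x^3)\end{pmatrix},\qquad
\text{(iii)}\ (1-x^2)\begin{pmatrix}x&-1\\x&1\end{pmatrix}.
\]
Case (ii) is (i) with the rows exchanged. The matrix that maps the free inputs to $(v_K+w_K,v_K-w_K)$ is the sum over $t$ of these matrices, with rows scaled by positive weights. Its entries are at most $m$ in absolute value. Exactly one entry is negative, in the same position for all $t$, so nothing cancels in the determinant.

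For $t=0$, the first weight is at least $1$ and the second is
\[
\prod_{1\le t<K}(1-q_t+q_t^2)=\frac{1+q_K}{1+q_1}\ge\frac12 .
\]
Keeping only this term, the determinant has absolute value at least $q(1-q)^2/2$. Cramer's rule gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
An exchangeable law is a mixture of uniform relabelings of single graphs. It is therefore enough to treat the relabelings of one graph with $c_G\ge3$ and $\rho\ge3/5$. The graph in (b) is of this kind. Let $\Lambda=Nm$ in case (a) and $\Lambda=sm$ in case (b). Put $\mathfrak q(\xi)=\mathbb E\|J_G\xi\|_F^2$, and call a quantity \emph{controlled} if its norm is at most $\Lambda^C\sqrt{\mathfrak q(\xi)}$. We must show that $\dn\xi$ is controlled for $\xi\in\mathcal T$.

In case (b), the eigenvalues of $P$ are $\sigma_j=\sin^2(j\pi/2s)$ for $1\le j\le s$. Each has multiplicity at least $N/(2s)$ on $\one^\perp$, and $c_G-2\ge N/(4s)$.

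\paragraph{1. Split by symmetry type.}
Under conjugation by permutations,
\[
\mathbb R^{N\times N}=\operatorname{span}\{E,F\}\oplus\mathcal S\oplus\mathcal Z^+\oplus\mathcal Z^- .
\]
The space $\mathcal S$ consists of the matrices $\diag(a_0)+(a_1\one^\top+\one a_2^\top)/N$ with all $a_j\perp\one$. It is a sum of three copies of the standard representation. The spaces $\mathcal Z^+$ and $\mathcal Z^-$ consist of the symmetric and the antisymmetric matrices with zero diagonal and zero row sums. They are the irreducible representations indexed by $(N-2,2)$ and $(N-2,1,1)$ \citep[see][]{diaconis1988}. Since $N\ge4$, no two summands share an irreducible type. They are thus orthogonal for both invariant forms $\mathfrak q$ and $\dn\cdot^2$, and we may assume that $A$ and $B$ lie in the same summand.

The first summand meets $\mathcal T$ in the multiples of $(0,E)$. By \eqref{eq:forward},
\begin{equation}\label{eq:triv}
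\|J_G(0,E)\|_F^2=e_K^2(c_G-1+\delta_G),\qquad \dn{(0,E)}^2=2N+1,
\end{equation}
which settles this case.

\paragraph{2. The summands $\mathcal Z^\pm$.}
Take $q=\rho$ in case (a) and $q=\sigma_1$ in case (b), and let $d_q$ be its multiplicity. Let $y$ be a unit $q$-eigenvector supported on one component. Let $x\perp\one$ be a unit vector that is constant on components and zero on the component of $y$. Such vectors $x$ span a space of dimension $c_G-2$.

The supports of $x$ and $y$ are disjoint, so the last term of \eqref{eq:linI} does not contribute to $v_t=y^\top\Delta_tx$ or $w_t=x^\top\Delta_ty$. These numbers obey \eqref{eq:scalar} with
\[
a_1=y^\top Ax,\quad b_1=y^\top Bx,\quad a_2=x^\top Ay,\quad b_2=x^\top By,
\]
which is case (i) or (ii) of Lemma~\ref{lem:two}. The matrix $\frac12(yx^\top\pm xy^\top)$ lies in $\mathcal Z^\pm$ and has squared norm $\frac12$. Relabel $x$ and $y$ together with the graph. By Schur's lemma,
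\[
\mathbb E(a_1^2+b_1^2)=\frac{\|A\|_F^2+\|B\|_F^2}{2\dim\mathcal Z^\pm}\ge\frac{\dn\xi^2}{N^2}.
\]
Summing over orthonormal choices of $y$ and then of $x$, Bessel's inequality gives
\[
\mathfrak q(\xi)\ge c\,\frac{d_q(c_G-2)}{N^2}\cdot\frac{q^2(1-q)^4}{m^2}\,\dn\xi^2 .
\]
With \eqref{eq:gap}, this is the required bound in both cases.

\paragraph{3. The summand $\mathcal S$: what the output determines.}
Let $A$ and $B$ have vectors $a_0,a_1,a_2$ and $b_0,b_1,b_2$. The sum of their norms is at least $c\dn\xi$, so it suffices to control them. By induction in \eqref{eq:linI},
\[
\Delta_t=D_t+(v_t\one^\top+\one w_t^\top)/N,
\]
where $D_t$ vanishes between different components, and $v_t,w_t\perp\one$ obey \eqref{eq:scalar} with $Q$ in place of $q_t$. As in \eqref{eq:col},
\begin{equation}\label{eq:u}
u_{t+1}=(I+Q^2-Q^4)u_t+Q^2(a_0+a_2)+(b_0+b_2)-Q^4(a_0+a_1)-Q^6(b_0+b_1).
\end{equation}
Define $u_K(q)$ by replacing $Q$ with $q_t$ in \eqref{eq:u}. For $a\perp\one$ and a uniformly relabeled unit vector $y\perp\one$, we have $\mathbb E(y^\top a)^2=\|a\|^2/(N-1)$. Expanding in an eigenbasis gives
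\[
\mathbb E\|v_K\|^2=\frac1{N-1}\sum_q\|v_K(q)\|^2,
\]
where $q$ runs with multiplicity over the eigenvalues of $P$ on $\one^\perp$. These include $1$. The same identity holds for $w_K$, $u_K$ and $u_K-w_K$.

In case (a), any two vertices $i,i'$ have a vertex $j$ outside both of their components. Then $(v_K)_i-(v_K)_{i'}=N\bigl((\Delta_K)_{ij}-(\Delta_K)_{i'j}\bigr)$, and likewise for $w_K$. Also $\|u_K\|\le\sqrt N\|\Delta_K\|_F$. So $v_K(q)$, $w_K(q)$ and $u_K(q)$ are controlled at every eigenvalue $q$.

In case (b), the matrix $v_K\one^\top+\one w_K^\top$ has squared norm $N(\|v_K\|^2+\|w_K\|^2)$. Its entries within components contribute at most $2s(\|v_K\|^2+\|w_K\|^2)$. Since $N\ge3s$, at least a third of the squared norm lies between components, where $D_K$ vanishes. Hence $\|D_K\|_F\le3\|\Delta_K\|_F$. Now $v_K=-D_K\one$ and $u_K-w_K=D_K^\top\one$ have norm at most $\sqrt s\,\|D_K\|_F$. So $v_K(q)$ and $u_K(q)-w_K(q)$ are controlled at every eigenvalue $q$.

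\paragraph{4. Control $a_1,a_2,b_1,b_2$.}
In case (a), \eqref{eq:qone} controls $a_1+b_1$ and $a_2+b_2$. Subtract their contribution to $v_K(\rho)$ and $w_K(\rho)$, whose coefficients are at most $Cm$, and apply Lemma~\ref{lem:two}(iii).

In case (b), put $b=b_1+b_2$ and $\Sigma=\|a_1\|+\|a_2\|+\|b\|$. For the inputs $a_1=a_2=0$, $b_2=-b_1$, the solution of \eqref{eq:scalar} is $v_t=tq_tb_1$, $w_t=-tb_1$. For the remaining part $(a_1,a_2,0,b)$ of the input, two steps give
\[
v_2=qa_1+q^3(a_1+b)+q^5a_2+q^7a_1 .
\]
When $q\le\frac12$, the later steps change this by at most $C\Sigma\sum_{t\ge2}3^tq^{3^t}\le Cq^9\Sigma$. Thus, with an absolute implied constant,
\[
v_K(q)=qa_1+q^3(a_1+b)+q^5a_2+Kq^mb_1+O(q^7\Sigma).
\]
Evaluate at $\sigma_1,\sigma_2,\sigma_3$. As $s\to\infty$, the matrix with entries $(\sigma_j/\sigma_1)^i$, $j\in\{1,2,3\}$, $i\in\{1,3,5\}$, tends to the invertible matrix $(j^{2i})$. For $s\ge s_0$ we obtain
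\[
\sigma_1^5\Sigma\le C\Bigl(\max_{j\le3}\|v_K(\sigma_j)\|+\sigma_3^mK\|b_1\|+\sigma_1^7\Sigma\Bigr).
\]
By \eqref{eq:qone}, $K\|b_1\|\le\|v_K(1)\|+m\Sigma$. Since $m\ge9$, we also have $m\sigma_3^m\le9\sigma_3^9\le C\sigma_1^9$. For $s_0$ large, the multiples of $\Sigma$ on the right are therefore absorbed into the left. As $\sigma_1\ge s^{-2}$, this controls $\Sigma$, and then $b_1$ and $b_2$.

\paragraph{5. Control $a_0,b_0$.}
Subtract the contribution of these four vectors from $u_K(q)-w_K(q)$. In both cases, $f_1(q)a_0+f_2(q)b_0$ is then controlled at every eigenvalue $q$. Here, with $x_t=q_t^2$ and the nonincreasing weights $\pi_t=\prod_{t<j<K}(1+x_j-x_j^2)\ge1$,
\[
f_1(q)=\sum_{t<K}\pi_t(x_t-x_t^2)=\prod_{t<K}(1+x_t-x_t^2)-1,\qquad f_2(q)=\sum_{t<K}\pi_t(1-x_t^3).
\]
Both are at most $m$. We compare their ratio at two eigenvalues.

The diagonal entry of $P$ at a vertex of maximum degree is $\frac12$, so $P$ has an eigenvalue $q'\le\frac12$. There $x_t\le4^{-3^t}$, which gives $f_1(q')\le0.206$ and
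\[
f_2(q')\ge\tfrac{63}{64}K\ge4.77Kf_1(q').
\]
At $q=\rho$ we have $x_0\ge0.36$. Let $t_0<K$ be the last index with $x_{t_0}\ge0.32$. For $t\le t_0$ we have $1-x_t^3\le4.45(x_t-x_t^2)$, so these terms contribute at most $4.45f_1(\rho)$ to $f_2(\rho)$. If $t_0<K-1$, then $x_{t_0}\in[0.32,0.684]$ and $f_1(\rho)\ge0.216\,\pi_{t_0}$. Each later term is then at most $\pi_{t_0}\le4.63f_1(\rho)$. In all cases $f_2(\rho)\le4.63Kf_1(\rho)$. Therefore
\[
f_1(\rho)f_2(q')-f_1(q')f_2(\rho)\ge\frac{f_2(\rho)f_2(q')}K\Bigl(\frac1{4.63}-\frac1{4.77}\Bigr)\ge c(1-\rho).
\]
Cramer's rule and \eqref{eq:gap} control $a_0$ and $b_0$.
\end{proof}

\section{Finite-Sample Gradient Descent}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Set $\mu=\lambda/4$, $r_1=c_1\sqrt\lambda/m$ and $r_2=c_1\lambda/m^3$. We choose $c_1$ small and $C_0$ large, and then $c_0$ small in terms of both. The hypothesis on $\delta$ gives $\varepsilon\le C_0m^2\nu^2/\lambda\le\nu\le c_0$. Since $\lambda\eta\le1$, the range in \eqref{eq:range} contains an integer.

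\paragraph{1. Coordinates and the starting point.}
For $\theta=(W,V)$ define
\[
z(\theta)=\Bigl(\frac{\langle W,F\rangle}{N-1},\ \langle W,E\rangle,\ \frac{\langle V,F\rangle}{N-1}\Bigr),\qquad \xi(\theta)=\theta-p(z(\theta))\in\mathcal T .
\]
The linear map $z$ satisfies $\|z(\theta)\|_\infty\le\min\{\|\theta\|_F,\ \dn\theta/\sqrt{N-1}\}$. We have $1-\gamma_*\le\delta/(\kappa e_K)$, so $\gamma_*\ge0.99$. On $\|z-\one\|_\infty\le\frac1{100}$, the map $p$ is $C\sqrt N$-Lipschitz from $\|\cdot\|_\infty$ to $\dn\cdot$. Hence $\xi(\cdot)$ is $C$-Lipschitz for $\dn\cdot$ on the corresponding region.

Identifiability and \eqref{eq:triv} give $\lambda(2N+1)\le e_K^2(\kappa+\delta)\le2e_K^2\kappa$. It follows that
\begin{equation}\label{eq:start}
\dn{p(\one)-(I,I)}=\sqrt{2N+1}\,(\gamma_*^{-1}-1)\le C\delta/\sqrt\lambda\le\nu .
\end{equation}
Thus $\|z(\theta_0)-\one\|_\infty\le\nu$ and $\dn{\xi(\theta_0)}\le C\nu$.

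\paragraph{2. Three properties of the sample.}
Each of the following fails with probability at most $\zeta/3$:
\begin{equation}\label{eq:events}
\frac1n\sum_i\|J_{G_i}\xi\|_F^2\ge\frac\lambda2\dn\xi^2\ \text{ on }\mathcal T,\qquad
\frac1n\sum_i\|R_{G_i}\|_F^2\le3\nu^2,\qquad g\le\frac{\mu\varepsilon}4 .
\end{equation}
The last two follow from Markov's inequality and Appendix~\ref{app:grad}. For the first we use the matrix Chernoff bound \citep[Theorem~1.1]{tropp2012}. Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose expected sum is at least $aI$. The bound says that their sum is at least $\frac a2I$, except with probability at most $de^{-a/(8R)}$. Here $d\le2N^2$, $a=n\lambda$, and $R=Cm^2$ by \eqref{eq:deriv} and \eqref{eq:start}. The rest of the proof is deterministic given \eqref{eq:events}, so it applies to all $\theta_0$ at once.

\paragraph{3. Strong convexity across $\mathcal M$.}
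Let $\mathcal U$ be the set of $\theta$ with $\|z(\theta)-\one\|_\infty\le r_1$ and $\dn{\xi(\theta)}\le r_2$. Define $\mathcal U'$ in the same way with both radii halved. Write $\Lhat=\frac12\|\mathcal R\|^2$, where $\mathcal R$ stacks the $n$ prediction errors, scaled by $n^{-1/2}$. Suppose $\|z-\one\|_\infty\le r_1$ and $\dn{\theta'-p(z)}\le2r_2$. By \eqref{eq:deriv}, \eqref{eq:start} and \eqref{eq:events},
\begin{align*}
\|D\mathcal R(\theta')-D\mathcal R(I,I)\|&\le C(m^2r_2+mr_1+m^2\nu)\le Cc_1\sqrt\lambda,\\
\|\mathcal R(\theta')\|&\le2\nu+Cmr_2\le Cc_1\lambda/m^2 .
\end{align*}
So $\|D^2\Lhat(\theta')\|\le Cm^2$, and for $\xi\in\mathcal T$,
\[
D^2\Lhat(\theta')[\xi,\xi]=\|D\mathcal R\,\xi\|^2+\langle\mathcal R,D^2\mathcal R[\xi,\xi]\rangle\ge\bigl(\tfrac12-Cc_1\bigr)\lambda\dn\xi^2\ge\mu\dn\xi^2 .
\]
The loss is constant on $\mathcal M$. Let $\mathcal E$ be $\Lhat$ minus this constant; it may be negative. For $\theta\in\mathcal U$ and $\xi=\xi(\theta)$, apply strong convexity on the segment from $p(z(\theta))$ to $\theta$, once from each end. This gives
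\begin{align}
\mathcal E(\theta)&\ge\frac\mu2\dn\xi^2-g\dn\xi\ge-\frac{g^2}{2\mu},\label{eq:growth}\\
\mathcal E(\theta)&\le\langle\nabla\Lhat(\theta),\xi\rangle-\frac\mu2\|\xi\|_F^2\le\frac{\|\nabla\Lhat(\theta)\|_F^2}{2\mu}.\label{eq:pl}
\end{align}
Moreover $\theta_0\in\mathcal U'$, and the upper bound on the Hessian gives $\mathcal E(\theta_0)\le\bar{\mathcal E}:=Cm^2\nu^2$.

\paragraph{4. Descent.}
We show by induction that $\theta_k\in\mathcal U'$ while $\lambda\eta k\le\varepsilon^{-1/2}$. Assume $\theta_0,\dots,\theta_k\in\mathcal U'$ and $\lambda\eta(k+1)\le\varepsilon^{-1/2}$. For $j\le k$ we have $\|D\Lhat(\theta_j)\|_*\le g+Cm^2r_2\le Cm^2r_2$. By \eqref{eq:alg},
\[
\dn{\theta_{j+1}-\theta_j}\le\eta(2N+1)\|D\Lhat(\theta_j)\|_*\le Cc_0r_2 .
\]
Hence $\theta_{j+1}\in\mathcal U$, and the whole step stays within $r_2$ of $p(z(\theta_j))$. There the Hessian, measured with the Frobenius norm on weights, is at most $CNm^2\le1/\eta$. With \eqref{eq:pl} we get
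\begin{equation}\label{eq:descent}
\mathcal E(\theta_{j+1})\le\mathcal E(\theta_j)-\frac\eta2\|\nabla\Lhat(\theta_j)\|_F^2\le(1-\eta\mu)\mathcal E(\theta_j).
\end{equation}
So $\mathcal E(\theta_j)\le e^{-\eta\mu j}\bar{\mathcal E}$ for $j\le k+1$, and \eqref{eq:growth} gives
\begin{equation}\label{eq:xi}
\dn{\xi(\theta_j)}\le\frac{2g}\mu+\sqrt{\frac{2\bar{\mathcal E}}\mu}\,e^{-\eta\mu j/2}\le\frac\varepsilon2+\frac{r_2}4e^{-\lambda\eta j/8}\le\frac{r_2}2 .
\end{equation}

\paragraph{5. Drift along $\mathcal M$.}
Divide the first $k+1$ steps into blocks of length $\lceil1/(\eta\mu)\rceil\le2/(\eta\mu)$, the last one possibly shorter. There are at most $\varepsilon^{-1/2}$ blocks. During block $i\ge0$, the value of $\mathcal E$ falls by at most $e^{-i}\bar{\mathcal E}+g^2/(2\mu)$. By \eqref{eq:descent} and Cauchy--Schwarz, the Frobenius length of the trajectory in this block is at most
\[
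2e^{-i/2}\sqrt{\bar{\mathcal E}/\mu}+\sqrt2\,g/\mu .
\]
Summing over the blocks,
\[
\|z(\theta_{k+1})-\one\|_\infty\le\nu+Cm\nu/\sqrt\lambda+\sqrt\varepsilon\le r_1/2 .
\]
Together with \eqref{eq:xi}, this proves $\theta_{k+1}\in\mathcal U'$. Finally, \eqref{eq:xi} gives $\dn{\xi(\theta_k)}\le\varepsilon$ once $\lambda\eta k\ge8\log(1/\varepsilon)$.
\end{proof}

\begin{remark}[Population training]
For the population loss of an exchangeable law, $g=0$. The induction then runs for all $k$ and the trajectory has finite length. Under the same conditions on $\delta$ and $\eta$, population gradient descent therefore converges to a point of $\mathcal M$ from every start in the ball, symmetric or not.
\end{remark}

\section{Extrapolation: Proofs and Sharpness}\label{app:extra}

\subsection{The robust window and Theorem~\ref{thm:main}}\label{app:window}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
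We follow the two cases of \citet[Proposition~1]{yang2026} and extract a margin from each. Let $x=\gamma_*^{e_T}$, $R=P^{3^T}-\Pi$ and $a=\tau(1-\tau)/(8N)$. Then
\[
Q_T=x(\Pi+R)+(1-x)E .
\]
The matrix $R$ is positive semidefinite, so $(Q_T)_{ii}\ge1/N$. The condition $\Hard(G)<T$ gives $\|R\|_{\rm op}<(1-\tau)/((1+\tau)s_{\max})$. If the constant in the statement is large, then $1-x\le\frac123^{T-T_\star}\le\tau/2$. By Lemma~\ref{lem:stab}, every entry of $H_T-Q_T$ is then at most $a$ in absolute value. In particular $(H_T)_{ii}>0$.

\paragraph{Connected pairs.}
Let $i\ne j$ lie in a component of size $s$. We have
\[
\tfrac\tau2(R_{ii}+R_{jj})-R_{ij}\le\tfrac12(\mathbf e_i-\mathbf e_j)^\top R(\mathbf e_i-\mathbf e_j)\le\|R\|_{\rm op}.
\]
It follows that
\[
(Q_T)_{ij}-\tfrac\tau2\bigl((Q_T)_{ii}+(Q_T)_{jj}\bigr)\ge x\frac{\tau(1-\tau)}{(1+\tau)s}+(1-x)\frac{1-\tau}N\ge4a .
\]
Passing to $H_T$ costs at most $2a$. By the inequality of arithmetic and geometric means, the pair is declared connected.

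\paragraph{Disconnected pairs.}
Here $(H_T)_{ij}\le\tau/(2N)+a\le\tau(1/N-a)\le\tau\sqrt{(H_T)_{ii}(H_T)_{jj}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\delta\le\kappa$, we have $3^{T_\star}\le m\kappa/\delta$. Hence $N\varepsilon3^{T_\star}\le C_0\chi N\kappa m^3/(\lambda\zeta)$. The proof of Theorem~\ref{thm:train} showed $\gamma_*\ge0.99$, so Proposition~\ref{prop:window} applies to every iterate in \eqref{eq:range}.
\end{proof}

\subsection{The gain without spectral regularity}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Put $D=3^{K-h}$. Graphs with $\rho=0$ have $\delta_G=0$, so fix a training graph with $\rho>0$. Let $s=s_{\max}$ and $y=3^h\log(1/\rho)$. The hardness bound gives $y\ge\log s$. Then \eqref{eq:gap} gives $y\ge3^hs^{-3}\ge3^he^{-3y}$. This forces
\[
y\ge\frac{\log3}3(h-\log_3h),
\]
since otherwise $y<h$ and $e^{3y}<3^h/h$. Using $N\le c_Gs$,
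\[
\delta_G\le N\rho^{2m}\le c_Gs\,e^{-2Dy}\le c_G\,e^{-(2D-1)y}.
\]
Taking expectations, $\delta/\kappa\le(1+1/\kappa)\,3^{-(2D-1)(h-\log_3h)/3}$. The claim follows from $3^{T_\star}\ge e_K\kappa/\delta\ge3^{K-1}\kappa/\delta$.
\end{proof}

\subsection{A graph that no depth solves}

The obstruction is a graph in which most vertices mix quickly and a few mix slowly. A \emph{core} is a connected $d$-regular graph, $d\ge4$, whose nonzero Laplacian eigenvalues are at least $d/8$. Complete graphs on at least five vertices are cores. There are also $4$-regular cores of every large size. Indeed, with probability tending to one, the second adjacency eigenvalue of a random $4$-regular graph is at most $2\sqrt3+0.01$ \citep{friedman2008}.

For $2\le\ell\le s/2$, form an $s$-vertex graph $X$ from a core on $s-\ell$ vertices and an $\ell$-vertex path, the \emph{tail}. One edge joins an end of the tail to a core vertex $o$. Put $R=d\ell^2$ and $P=P_X=I-L_X/(2d+2)$.

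\begin{lemma}[A core with a tail]\label{lem:tail}
We have $c/R\le1-\rho\le3/R$. For every integer $M\ge1$,
\[
\max_i(P^M)_{ii}\ge\frac{e^{-3M/R}}\ell,\qquad \tr P^M\le2+\sum_{j\ge1}e^{-cMj^2/R}+se^{-cM}.
\]
\end{lemma}

\begin{proof}
Let $f$ have mean $\bar f$ on the core, and put $\mathcal F=f^\top L_Xf$. The sum of $(f-\bar f)^2$ over the core is at most $2\mathcal F$. At a tail vertex, Cauchy--Schwarz along the path to $o$ gives $(f-\bar f)^2\le(2\ell+4)\mathcal F$. So $\sum(f-\bar f)^2\le C\ell^2\mathcal F$, which yields $1-\rho\ge c/R$.

Now let $f$ be the distance to the core. Then $\mathcal F=\ell$ and $\|f\|^2\ge\ell^3/3$, so $f^\top(I-P)f\le\frac3{2R}\|f\|^2$. As $f$ is supported on at most half of the vertices, its projection onto $\one^\perp$ keeps at least half of its squared norm. Hence $1-\rho\le3/R$. By Jensen's inequality,
\[
f^\top P^Mf\ge\bigl(1-\tfrac3{2R}\bigr)^M\|f\|^2\ge e^{-3M/R}\|f\|^2 .
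\]
The principal submatrix of $P^M$ on the tail is positive semidefinite, so its trace is at least $e^{-3M/R}$. This is the diagonal bound.

Deleting the joining edge can only lower the Laplacian eigenvalues. Afterwards they consist of two zeros, the path eigenvalues $4\sin^2(j\pi/2\ell)\ge4j^2/\ell^2$ for $1\le j<\ell$, and core eigenvalues of size at least $d/8$. This gives the trace bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $s=\lfloor N/2\rfloor$. Let $G$ consist of two copies of $X$, and one isolated vertex if $N$ is odd. Write $M_\star=3^{T_\star}$ and $M_0=C_2M_\star$, where $C_2$ is a large constant depending on $\tau$. We take $N$ large in terms of $C_2$.

\paragraph{1. Choose the graph.}
Let $R_0=900M_0/\log N$, so that $900\le R_0\le N^{2.9}$. If $R_0\le4N$, use a $4$-regular core and $\ell=\lceil\sqrt{R_0/4}\rceil$. Otherwise use a complete core and $\ell=\lceil\sqrt{R_0/N}\rceil$; then $N/3\le d\le N/2$. In both cases
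\[
R_0/3\le R\le4R_0,\qquad \ell\le2N^{0.95}.
\]
By Lemma~\ref{lem:tail}, $3^{\Hard(G)}\le CR\log N\le CM_\star$, as required.

\paragraph{2. Two consequences of success.}
Suppose $G$ is solved at depth $T$. Put $M=3^T$ and $p_{ij}=(P_X^M)_{ij}$, and note that $p_{jj}\ge1/s$. By \eqref{eq:forward}, $H_T$ is a positive multiple of $P_G^M+w\one\one^\top$, where
\[
Nw=\exp\Bigl(\frac{M-1}{2M_\star}\Bigr)-1 .
\]
All pairs within a copy are declared connected, so $p_{ij}+w>\tau\sqrt{p_{ii}(1/s+w)}$. Averaging over $j$ in the copy turns the left side into $1/s+w$. Therefore
\begin{equation}\label{eq:N1}
\max_ip_{ii}<\tau^{-2}(1/s+w).
\end{equation}
A vertex $j$ and its twin in the other copy are declared disconnected, so $w\le\tau(p_{jj}+w)$. Averaging over $j$ and using $N\le3s$,
\begin{equation}\label{eq:N2}
Nw\le\frac{3\tau}{1-\tau}\tr P_X^M .
\end{equation}

\paragraph{3. Every depth violates one of them.}
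Suppose $M<M_0$. Then $Nw\le e^{C_2/2}$, so the right side of \eqref{eq:N1} is $O(1/N)$. But $3M/R\le(\log N)/100$, so Lemma~\ref{lem:tail} makes the left side at least $N^{-0.96}/2$. This is a contradiction for large $N$.

Suppose $M\ge M_0$. Then $M\ge C_2\log N$ and $M/R\ge(\log N)/3600$. Lemma~\ref{lem:tail} gives $\tr P_X^M\le4$ when $C_2$ and $N$ are large. On the other hand $Nw\ge e^{C_2/4}-1$, which contradicts \eqref{eq:N2} for large $C_2$.
\end{proof}

\begin{remark}[The constants in Theorem~\ref{thm:sharp}(a)]\label{rem:tight}
Train on uniform relabelings of two copies of a connected $s$-vertex graph of hardness $h$, and put $D=3^{K-h}$. Then $\kappa=1$ and $\rho^{2m}=\bigl(s\frac{1+\tau}{1-\tau}\bigr)^{-2D}$.

For a complete core with a tail of length $\lfloor s/2\rfloor$, Lemma~\ref{lem:tail} gives $h\ge3\log_3s-C$. Since $\delta\ge\rho^{2m}$, we have $3^{T_\star}\le m\rho^{-2m}$, and hence
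\[
T_\star-K\le\tfrac23\,3^{K-h}(h+C).
\]
This matches the lower bound up to a factor $1+o(1)$ as $h$ and $K-h$ tend to infinity.

For the complete graph, $\delta=2(s-1)\rho^{2m}$. If $s\to\infty$ while $D$ stays below a constant less than $\frac12$, then $\delta\to\infty$ and $T_\star-K\to-\infty$. So no general gain holds below the threshold $\frac12$.
\end{remark}

\end{document}
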